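# The Critical Width for Bayesian Neural Networks without Shrinkage in Besov Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Lee (2022) obtained nearly minimax posterior contraction in Besov space for deep ReLU networks of width of order $N=n^{d/(2s+d)}$, using priors that shrink almost every weight to nearly zero. We study how far the shrinkage can be removed. Up to width $N$, tempered posteriors do not need it: the standard Gaussian prior, among many others, attains the minimax exponent. At any polynomially larger width this prior fails on a range of spatially inhomogeneous classes, with or without tempering. We also find the exact exponent of the loss. For bounded variation functions, the tempered rate passes through $n^{-1/3}$, $(W/n)^{1/2}$, $W^{1/8}n^{-1/4}$ and $n^{-1/8}$ as the width $W$ grows. All the lower bounds, and the last two upper bounds, hold for the ordinary posterior too.

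## 1 Introduction

A neural network can spend its resolution where a regression function is irregular. This is why networks outperform all linear estimators on Besov spaces with $p<2$ (Suzuki, 2019).

Whether a Bayesian neural network (BNN) keeps this advantage depends on its prior. Most theory uses sparse or nearly sparse priors. Applications commonly use Gaussian weights with variance inversely proportional to the width. Such a prior tends to a Gaussian process as the width grows (Neal, 1996), and the limiting posterior mean is linear in the data. We ask at which width the advantage is lost, and how quickly.

### 1.1 Related works

Polson and Ročková (2018) proved nearly minimax contraction for spike-and-slab networks on Hölder classes. Lee and Lee (2022) treated Besov classes and continuous shrinkage priors, and Lee et al. (2025) added anisotropy and compositions. Kong and Kim (2025) allow Gaussian priors on dense networks. Their width is about $\sqrt N$, so the number of weights matches the statistical dimension. Castillo and Egels (2025) allow every polynomial width above $\sqrt n$, using tempered posteriors and heavy-tailed weights of very small scale. Agapiou et al. (2026) study tempered posteriors of overparameterized shallow networks.

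On the negative side, Gaussian process priors are suboptimal on inhomogeneous Besov classes (Agapiou and Wang, 2024), and large width is known to reduce adaptability (Pleiss and Cunningham, 2021). Vogel (2024) and Papagiannouli et al. (2026) study large deviations of wide networks on a fixed data set. Closest in spirit is Rubin et al. (2025). They bound sample complexity through prior probabilities, and heuristically compare the cost of lazy learning with that of specializing some units. These works do not give contraction rates as a function of the width.

Several of our tools have precedents. Nagayasu and Watanabe (2023) and Buzaglo et al. (2024) gain prior mass by switching off redundant units. Our first-layer analysis uses the ridge representations and leverage bounds of Bach (2017a,b). The passage from small prior mass to a posterior lower bound is as in Castillo (2008).

### 1.2 Main contribution

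Theorem 3 of Lee and Lee (2022) imposes three conditions on the weight density: a narrow spike, a lower bound on the tail, and an upper bound on the tail. In their tables the spike has standard deviation below $10^{-170}$. They caution that a Gaussian prior may be inconsistent, yet it performs about as well as their shrinkage prior in their experiments.

We show that their width is critical. At that width, a tempered posterior needs only a much weaker form of the second condition (Theorem 1). Beyond it, the Gaussian prior loses a power of $n$ (Theorem 2 and Corollary 1). Theorem 3 determines this power at every polynomial width. To our knowledge, these are the first matching upper and lower contraction exponents for a deep Gaussian BNN across its transition to a Gaussian process.

Section 2 gives the setting, Section 3 the results, Section 4 examples, and Section 5 the limitations. Proofs are in the appendices.

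## 2 Preliminaries

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, $H^t$ for the $L^2$-Sobolev space, and $\zeta(t)=t\vee0$. The constants $c,C>0$, and those implicit in $\lesssim$, do not depend on $n$ or $f_0$. Factors $n^{o(1)}$ are uniform in $f_0$.

### 2.2 Model

The data $\mathbb D_n$ are independent pairs with
$$y_i=f_0(X_i)+\xi_i,\qquad \xi_i\sim\mathcal N(0,1),\qquad i=1,\dots,n.$$
The $X_i$ are independent of the noise and have a common density on $[0,1]^d$ that is bounded above and away from zero. As in Lee and Lee (2022), the loss is the empirical norm, $\|f\|_n^2=n^{-1}\sum_i f(X_i)^2$. For a prior $\Pi$ and fixed $0<\alpha\le1$, let
$$d\Pi_\alpha(f\mid\mathbb D_n)\propto \exp\Big(-\frac\alpha2\sum_i(y_i-f(X_i))^2\Big)\,d\Pi(f).$$
This is the ordinary posterior if $\alpha=1$ and a tempered posterior otherwise.

### 2.3 Function spaces

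Let $\mathcal B$ be a ball of fixed radius in $B^s_{p,q}([0,1]^d)$, where
$$0<p\le2,\qquad 0<q\le\infty,\qquad \omega=d(1/p-1/2),\qquad s'=s-\omega>0 .$$
Put $N=n^{d/(2s+d)}$ and let $\epsilon_n=\sqrt{N/n}=N^{-s/d}$ be the minimax rate.

Let $\psi$ be the tensor product cardinal B-spline of a fixed order exceeding $s+d+5$, and let $\psi_{jk}(x)=2^{jd/2}\psi(2^jx-k)$. By DeVore and Popov (1988, Section 5), every $f_0\in\mathcal B$ has an expansion on the cube
$$f_0=\sum_{j\ge0}\sum_k\beta_{jk}\psi_{jk},\qquad \|\beta_j\|_{p}\lesssim2^{-js'},\tag{1}$$
with $O(2^{jd})$ terms at level $j$. Bounded overlap and interpolation give
$$\Big\|\sum_k\beta_k\psi_{jk}\Big\|_{H^t(\mathbb R^d)}\lesssim2^{jt}|\beta|,\qquad 0\le t\le (d+3)/2.\tag{2}$$
We also use Stechkin's inequality: deleting the $M$ largest entries of $\beta$ leaves Euclidean norm at most $M^{1/2-1/p}\|\beta\|_p$.

### 2.4 Dense neural network

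Let $f_\theta$ be the fully connected ReLU network with $L$ hidden layers of width $W$. Throughout,
$$L\to\infty,\qquad L\lesssim\log n,\qquad \sqrt N\le W\le n^C .$$
This includes the choice $L\asymp\log n$, $W\asymp N$ of Lee and Lee (2022). Our priors have the form
$$f=\kappa f_\theta,\qquad \theta_j\ \text{i.i.d. with a symmetric density }g,\qquad |\log\kappa|\lesssim\log n,\tag{3}$$
where $g$ and the number $\kappa$ may depend on $n$.

The **Gaussian prior with output scale $\tau$** is (3) with $g=\mathcal N(0,2/W)$ and $\kappa=\tau\sqrt{W/2}$. By homogeneity of $\zeta$, it can be written as
$$u_0(x)=(x,1),\qquad u_{\ell+1}(x)=\Big(\big(\sqrt{2/W}\,\zeta(w_{\ell j}\cdot u_\ell(x))\big)_{j\le W},\,1\Big),\qquad f=\tau\, w_L\cdot u_L,$$
with independent standard Gaussian vectors $w_{\ell j}$ and $w_L$, whose last coordinates are the biases. The case $\tau=1$ is the usual He scaling with unit bias variance. Put
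$$m=n\tau^2,\qquad \delta=m^{-1/(d+3)},\qquad D=\delta^{-d}=m\delta^3 .$$
We assume $n^c\le m\le n^{1+2/d-c}$. The number $D$ plays the role of the effective dimension of the limiting Gaussian process.

## 3 Main results

Our results concern exponents of $n$. Let
$$\mathcal R(t)=\sup_{f_0\in\mathcal B}\mathbb E_{f_0}\Pi_\alpha(\|f-f_0\|_n>t\mid\mathbb D_n).$$
We call $r_n$ an *upper rate* if $\mathcal R(n^\eta r_n)\to0$ for every $\eta>0$. We call it a *lower rate* if $\mathcal R(n^{-\eta}r_n)\to1$ for every $\eta>0$, and the *exact rate* if it is both.

### Prior without shrinkage

**Theorem 1.** *Assume prior (3). Suppose that, uniformly in $|t|\le B$,*
$$-\log g(t)\le n^{o(1)}(1+Wt^2),\tag{4}$$
*where $L\log B/\log n\to\infty$. Then $\sqrt{(N+W)/n}$ is an upper rate for every $\alpha<1$.*

*Proof.* See Appendix C.6.

The price of overparameterization is thus the number of units, although there are about $W^2L$ weights. Condition (4) follows from the tail condition $-\log g(B_n)\lesssim(\log n)^2$ of Lee and Lee (2022). At their width it also holds for the Gaussian prior of their Example 1. It always holds for the Gaussian prior of Section 2.4.

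### Lower bound

Define $\rho=\min\{\rho_1,\rho_2,\rho_3\}$, where
$$\rho_1=\Big(\frac Wn\Big)^{1/2},\qquad \rho_2=\Big(\frac{W}{nm}\Big)^{s'/(2s'+d+2)},\qquad \rho_3=m^{-s'/(d+3)} .$$

**Theorem 2.** *For the Gaussian prior and every $0<\alpha\le1$, $\epsilon_n$ is a lower rate. If $D\le n^{1-c}\rho^2$ for some $c>0$, then $\rho$ is a lower rate too.*

*Proof.* See Appendix C.7.

The hard functions for the second claim are single smooth bumps. They are uniformly bounded when $s\ge d/p$.

The proof rests on a tail bound that follows from Lemma 2. For $|x-x_0|\le h$,
$$\Pi\big(|f(x)-f(x_0)-\nabla f(x_0)\cdot(x-x_0)|>t\big)\le CL\exp\Big(-\frac c{L^2}\min\Big\{W,\ \frac{\sqrt W\,t}{\tau h},\ \frac{t^2}{\tau^2h^3}\Big\}\Big).$$
The three terms produce $\rho_1,\rho_2,\rho_3$. They correspond to three ways of bending the network: changing whole layers, moving the kinks of a small fraction of the units, and changing only the output weights.

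**Corollary 1 (Critical width).** *Assume the Gaussian prior, $\omega<s\le(d+3)\omega$ and $D\le N$.*

1. *If $W\lesssim N$, then $\epsilon_n$ is the exact rate for every $\alpha<1$.*
2. *If $W\ge n^cN$ for some $c>0$, then $n^{c'}\epsilon_n$ is a lower rate for some $c'>0$ and every $\alpha\le1$.*

*Proof.* The first claim follows from Theorems 1 and 2. For the second, $\rho_1\ge n^{c/2}\epsilon_n$ and $\rho_3=D^{-s'/d}\ge N^{\omega/d}\epsilon_n$. Also $m\le\epsilon_n^{-(d+3)/s}\le\epsilon_n^{-(d+2)/s'}$, so $\rho_2\ge n^{cs'/(2s'+d+2)}\epsilon_n$. Now apply Theorem 2. ∎

The condition $D\le N$ reads $\tau\le n^{(3-2s)/(4s+2d)}$, which includes $\tau=1$ when $s\le3/2$. The spike-and-slab prior has no such threshold, since the entropy and prior mass bounds behind Theorem 1 of Lee and Lee (2022) depend on the width only through $\log W$.

### Exact rate

The next theorem shows that each of the three mechanisms attains its bound.

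**Theorem 3.** *Assume the Gaussian prior, $D\le N$, and*
$$s'\le(d+2)\min\{1/p-1/2,\ 1/2\}.\tag{5}$$
*Then $r_n=\epsilon_n\vee\rho$ is the exact rate for every $\alpha<1$. If moreover $m^{d/2}\le nr_n^2\le n^{-c}W$ for some $c>0$, it is also the exact rate for $\alpha=1$.*

*Proof.* See Appendix C.8.

For $p=1$, condition (5) covers all $d/2<s\le d+1$.

## 4 Examples

**Example 1 (Bounded variation).** Three of the four test functions of Lee and Lee (2022) are presented as members of $B^1_{1,\infty}([0,1])$. For this space and $\tau=1$, we have $s'=1/2$, $N=n^{1/3}$ and $D=n^{1/4}$. Theorem 3 gives the following rates for $\alpha<1$.

| Width | Exact rate |
|---|---|
| $n^{1/6}\le W\le n^{1/3}$ | $n^{-1/3}$ (minimax) |
| $n^{1/3}\le W\le n^{2/3}$ | $(W/n)^{1/2}$ |
| $n^{2/3}\le W\le n$ | $W^{1/8}n^{-1/4}$ |
| $n\le W\le n^C$ | $n^{-1/8}$ |

For the ordinary posterior, every entry is a lower rate, and it is exact when $W\ge n^{2/3+c}$. Beyond width $\sqrt n$, the network is slower than the best linear estimator, whose rate is $n^{-1/4}$ (Donoho and Johnstone, 1998).

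**Example 2 (Blocks and HeaviSine).** Let $\tau=1$, $W\ge n^{2/3+c}$ and $0<\alpha\le1$. The rates in the table remain exact when $\mathcal B$ is replaced by the single function Blocks, or by the single function HeaviSine. See Appendix C.9.

**Example 3 (One variance for all parameters).** Let all weights and biases be $\mathcal N(0,2/W)$ and let $\kappa=1$, so that $m=2n/W$. Suppose $s\le1+d/2$ and $W\le n^{1-c}$. Then $\rho\asymp\rho_1$, and $D\lesssim N$ whenever $W\ge N$. By Theorems 1 and 2, the exact tempered rate is $\sqrt{(N\vee W)/n}$. For this prior the critical width is $N$ even when $p=2$.

## 5 Conclusions

The width $n^{d/(2s+d)}$ entered the results of Lee and Lee (2022) through an approximation theorem. In the setting of Corollary 1, it is also the largest width, in terms of exponents, at which the Gaussian prior can replace shrinkage. Up to it, inactive ReLU units supply enough sparsity. Beyond it, the rate deteriorates in two stages before reaching the Gaussian process regime.

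Our bounds ignore factors $n^{o(1)}$ and concern the empirical norm. The upper bounds for $\alpha=1$ are proved only in the range given in Theorem 3. In particular, we do not know whether Theorem 1 holds without tempering. We also do not determine the exact rate for diffuse priors with $D\gg N$.

## Appendix A. Posterior consistency

Define
$$\varphi(f_0)=-\log\int e^{-n\|f-f_0\|_n^2/2}\,d\Pi(f).$$
The following lemma collects standard arguments (Ghosal and van der Vaart, 2007; Bhattacharya et al., 2019).

**Lemma 1.** *Condition on the design and let $K\ge\varphi(f_0)\vee1$.*

*(a) For every measurable $A$ and $0<\alpha\le1$,*
$$\mathbb E\,\Pi_\alpha(A\mid\mathbb D_n)\le\frac2K+e^{2K}\int_Ae^{-\alpha(1-\alpha)n\|f-f_0\|_n^2/2}\,d\Pi(f).$$

*(b) If $\mathcal F$ is covered by at most $e^K$ balls of $\|\cdot\|_n$-radius $\sqrt{K/n}$, then*
$$\mathbb E\,\Pi_1\big(\|f-f_0\|_n>8\sqrt{K/n}\mid\mathbb D_n\big)\le 2/K+2e^{-K}+e^{2K}\Pi(\mathcal F^c).$$

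By (a), a sequence $r_n\ge\epsilon_n$ is an upper rate for $\alpha<1$ provided that, for every $\eta>0$,
$$\inf_{f_0\in\mathcal B}\mathbb P\big(\varphi(f_0)\le n^{1+\eta}r_n^2\big)\to1.\tag{6}$$

## Appendix B. Properties of the neural network

Given $x,x_0\in[0,1]^d$, let $J_\ell$ be the Jacobian of $u_\ell$ at $x_0$, defined by the chain rule with $\zeta'=1_{(0,\infty)}$. Define $\nabla f(x_0)$ likewise, and put
$$V_\ell=u_\ell(x)-u_\ell(x_0),\qquad T_\ell=V_\ell-J_\ell(x-x_0).$$

**Lemma 2.** *Fix the first $k\in\{0,1\}$ layers and draw the others from the Gaussian prior. Suppose $|V_k|\lesssim h$, $|u_k(x_0)|\lesssim1$ and $1\le K\le cW/L^2$ with $c$ small. With probability at least $1-CLe^{-K}$, for all $k\le\ell\le L$,*
$$\ell/2\le|u_\ell(x_0)|^2\lesssim L,\qquad |V_\ell|\le2|V_k|,\qquad |T_\ell|\le2|T_k|+CLh\sqrt{h+K/W}.$$
*If $k=0$, then with the same probability $|f(x_0)|\lesssim\tau\sqrt{LK}$, $|f(x)-f(x_0)|\lesssim\tau\sqrt K|x-x_0|$, and*
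$$|f(x)-f(x_0)-\nabla f(x_0)\cdot(x-x_0)|\lesssim\tau Lh\big(\sqrt{hK}+K/\sqrt W\big).\tag{7}$$

Let $\mu_0$ be the standard Gaussian law on $\mathbb R^{d+1}$, and let $\mathcal H=H^{(d+3)/2}(\mathbb R^d)$. Norms of $a_F$ below are taken with respect to $\mu_0$.

**Lemma 3.** *There are a ball $\mathcal K\subset\mathbb R^{d+1}$ and a linear map $F\mapsto a_F$ on $\mathcal H$ such that $a_F$ vanishes off $\mathcal K$ and*
$$F(x)=\int a_F(w)\,\zeta(w\cdot u_0(x))\,d\mu_0(w),\qquad x\in[0,1]^d.$$
*Moreover $\|a_F\|_2\lesssim\|F\|_{\mathcal H}$ and $\|a_{\psi_{jk}}\|_1\lesssim2^{j(1+d/2)}$.*

Let $\mathcal E$ be the event that every slab $\{x:|v\cdot x-b|\le2\sqrt d\,\delta\}$ with $|v|=1$ contains at most $Cn\delta$ design points. Slabs form a VC class and $\delta\ge n^{-3/4}$, so the relative VC inequality gives $\mathbb P(\mathcal E)\to1$.

**Lemma 4.** *Assume the Gaussian prior, $W\ge D(\log n)^7$ and $D\le K\le W$. Let $F\in\mathcal H$ satisfy $\|a_F\|_2\le n^C$, and let $\Lambda\ge1\vee\|a_F\|_1$. On $\mathcal E$,*
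$$\varphi(f_0)\le n^{o(1)}\Big[K+n\|f_0-F\|_n^2+\tau^{-2}\min\big\{\|a_F\|_2^2,\ W\Lambda^2/K\big\}\Big].$$

The last lemma uses familiar constructions (Yarotsky, 2017; Lu et al., 2021; Yang, 2025). We prove it because we need bounded depth and polynomially bounded parameters together.

**Lemma 5.** *For each $\eta>0$ there are $L_0$ and $C$ with the following property. For $f_0\in\mathcal B$, an integer $1\le M\le N$ and large $n$, some network $\hat f$ with $L_0$ hidden layers, width at most $n^\eta\sqrt M$ and parameters bounded by $n^C$ satisfies*
$$\|\hat f-f_0\|_n\le M^{-s/d}\log n$$
*with probability tending to one, uniformly in $f_0$.*

## Appendix C. Proof of theorems

### C.1 Proof of Lemma 1

Write $v_f=(f(X_i)-f_0(X_i))_{i\le n}$ and $dQ=e^{\varphi(f_0)-|v_f|^2/2}d\Pi$. Since
$$0\le \mathrm{KL}(Q\|\Pi)=\varphi(f_0)-\mathbb E_Q|v_f|^2/2,$$
the vector $\bar v=\mathbb E_Qv_f$ satisfies $|\bar v|^2\le2K$. Jensen's inequality gives
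$$\int e^{\alpha\xi\cdot v_f-\alpha|v_f|^2/2}\,d\Pi\ge e^{-K+\alpha\xi\cdot\bar v}.$$
By Chebyshev's inequality this is at least $e^{-2K}$ with probability at least $1-2/K$. The integrand has expectation $e^{-\alpha(1-\alpha)|v_f|^2/2}$, which proves (a).

For (b), keep the balls that meet $\{|v_f|>8\sqrt K\}$. Their centers have $|v_{f_j}|\ge7\sqrt K$. Consider the test that rejects if, for some $j$, the vector $(y_i-f_0(X_i))_i$ has component greater than $3\sqrt K$ along $v_{f_j}$. Its type I error is at most $e^{K-9K/2}$. Its type II error on the retained balls is at most $e^{-9K/2}$. The denominator bound and Fubini's theorem give (b). ∎

### C.2 Proof of Lemma 2

Condition on the first $\ell$ layers. For a unit with weight vector $w$, put $z=w\cdot u_\ell(x_0)$ and $e=w\cdot V_\ell$. The symmetry $w\mapsto-w$ gives
$$2\mathbb E\zeta(z)^2=|u_\ell(x_0)|^2,\qquad 2\mathbb E(\zeta(z+e)-\zeta(z))^2\le|V_\ell|^2,\qquad 2\mathbb E1_{z>0}(w\cdot T_\ell)^2=|T_\ell|^2 .$$
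The middle bound uses $(\zeta(a)-\zeta(b))^2+(\zeta(-a)-\zeta(-b))^2\le(a-b)^2$.

Each integrand is dominated by the square of a centered Gaussian whose variance is the right-hand side. Replace each expectation by the average over the $W$ units. By Bernstein's inequality, the change is at most $C\sqrt{K/W}\le1/(2L)$ times the right-hand side, except with probability $6e^{-K}$. Iterating over $\ell$ gives the bounds on $u_\ell$ and $V_\ell$.

Next write
$$\zeta(z+e)=\zeta(z)+1_{z>0}\,e+R,\qquad |R|\le|e|\,1_{|z|\le|e|}.$$
The corresponding coordinate of $T_{\ell+1}$ is $\sqrt{2/W}\,(1_{z>0}\,w\cdot T_\ell+R)$. The bias enters $z$ but not $e$. Hence, given the other weights, $\mathbb P(|z|\le|e|)\le|e|$. Put $v=|V_\ell|\lesssim h$. If $v=0$ then $R=0$, and otherwise
$$\mathbb E\exp(R^2/4v^2)\le1+\mathbb E\big[|e|\exp(e^2/4v^2)\big]\le1+Cv .$$
By Markov's inequality, $\sum_jR_j^2\le4v^2(CWv+K)$ except with probability $e^{-K}$. Therefore
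$$|T_{\ell+1}|\le\Big(1+\frac1{2L}\Big)|T_\ell|+Ch\sqrt{h+K/W},$$
and iteration gives the bound on $T_\ell$. The claims about $f$ follow from $T_0=0$ and the Gaussian tail bound for $w_L$. ∎

### C.3 Proof of Lemma 3

For a unit vector $v$, let $F_v(t)=\int_{\mathbb R}\hat F(\lambda v)|\lambda|^{d-1}e^{i\lambda t}d\lambda$. Fourier inversion and Plancherel's theorem in polar coordinates give
$$F(x)=c_d\int_{S^{d-1}}F_v(v\cdot x)\,dv,\qquad \int_{S^{d-1}}\|F_v\|_{H^2(\mathbb R)}^2\,dv\lesssim\|F\|_{\mathcal H}^2 .$$
Let $\chi$ be smooth, equal to one on $[-\sqrt d,\sqrt d]$, and supported in $[-2\sqrt d,2\sqrt d]$. For $|t|\le\sqrt d$,
$$F_v(t)=\int(\chi F_v)''(b)\,\zeta(t-b)\,db.$$
Write $w=r(v,-b)$ with $1\le r\le2$ and $|b|\le2\sqrt d$. On this set the density $q_0(r,v,b)$ of $\mu_0$ is bounded above and away from zero. Define $a_F=c_d(\chi F_v)''(b)/(rq_0)$ there, and $a_F=0$ elsewhere. This gives the representation and the $L^2$ bound.

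Both $\hat\psi$ and its gradient are $O((1+|\cdot|)^{-d-5})$. Thus $\lambda^i|\lambda|^{d-1}\hat\psi(\lambda v)$ is bounded in $H^1(\mathbb R)$ for $i=0,1,2$, uniformly in $v$. Since $\|u\|_{L^1}\lesssim\|\hat u\|_{H^1}$, the functions $\psi_v,\psi_v',\psi_v''$ are bounded in $L^1$. For $F=\psi_{jk}$ we have $F_v(t)=2^{jd/2}\psi_v(2^jt-v\cdot k)$, so $\|(\chi F_v)''\|_{L^1}\lesssim2^{j(1+d/2)}$. ∎

### C.4 Proof of Lemma 4

For a function $G$, write $[G]=n^{-1/2}(G(X_i))_{i\le n}$. Put
$$\Sigma_\ell=n^{-1}\big(u_\ell(X_i)\cdot u_\ell(X_j)\big)_{i,j},\qquad P_\ell=I+m\Sigma_\ell .$$
Integrating out the last layer gives
$$e^{-\varphi(f_0)}=\mathbb E_\Pi\Big[(\det P_L)^{-1/2}\exp\Big(-\frac n2[f_0]^\top P_L^{-1}[f_0]\Big)\Big].\tag{8}$$

We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1) in the following form. Suppose independent positive semidefinite $n\times n$ matrices have norms at most $R$, and their sum has mean $\succeq\gamma I$. Then for $0<t<1$ the sum is $\succeq(1-t)\gamma I$, except with probability $n\exp(-t^2\gamma/2R)$.

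Let $\lambda=K/(2W)$ and define probability measures by
$$\frac{d\nu}{d\mu_0}=1+\frac{|a_F|-\|a_F\|_1}{\Lambda},\qquad \mu=(1-\lambda)\mu_0+\lambda\nu .$$
Then $d\mu/d\mu_0\ge1/2+\lambda|a_F|/\Lambda$. Let $Q$ draw the first-layer units independently from $\mu$ and the other layers from the prior. By convexity and Jensen's inequality,
$$\mathrm{KL}(Q\|\Pi)\le W\lambda\,\mathrm{KL}(\nu\|\mu_0)\le W\lambda\log(1+\|a_F\|_2^2)\lesssim K\log n.\tag{9}$$
We bound the integrand of (8) under $Q$.

**Step 1: the first layer.** Put $\zeta_w=[\zeta(w\cdot u_0)]$ and $P_*=I+2m\int_{\mathcal K}\zeta_w\zeta_w^\top d\mu$. The ridge regression identity states that
$$v^\top P_*^{-1}v=\min_{b\in L^2(\mu)}\Big\{\Big|v-\int_{\mathcal K}b(w)\zeta_w\,d\mu\Big|^2+\frac1{2m}\int b^2d\mu\Big\}.$$
For $\tilde F\in\mathcal H$, the choice $b=a_{\tilde F}\,d\mu_0/d\mu$ gives
$$[G]^\top P_*^{-1}[G]\le\|G-\tilde F\|_n^2+\frac1{2m}\int a_{\tilde F}^2\,\frac{d\mu_0}{d\mu}\,d\mu_0.\tag{10}$$

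Apply this to $G=\zeta(w\cdot u_0)$ with $w\in\mathcal K$. If $G$ is affine on the cube, it agrees there with some $\tilde F$ of bounded $\mathcal H$-norm. Otherwise $G(x)=r\zeta(v\cdot x-b)$ with $r\lesssim1$ and $|v|=1$. In that case obtain $\tilde F$ by convolving $\zeta$ with an even mollifier supported in $[-\delta,\delta]$, and multiplying by a fixed cutoff equal to one on the cube.

On the cube, $G-\tilde F$ is then $O(\delta)$ and vanishes outside a slab, so $\|G-\tilde F\|_n^2\lesssim\delta^3$ on $\mathcal E$. Also $\|\tilde F\|_{H^k}^2\lesssim\delta^{3-2k}$ for integers $k\ge2$, so $\|\tilde F\|_{\mathcal H}^2\lesssim\delta^{-d}$ by interpolation. In both cases (10) yields
$$m\,\zeta_w^\top P_*^{-1}\zeta_w\lesssim D .$$
The $W$ matrices $W^{-1}P_*^{-1/2}(I+2m1_{\mathcal K}(w_{0j})\zeta_{w_{0j}}\zeta_{w_{0j}}^\top)P_*^{-1/2}$ therefore have norms $O(D/W)$. Their sum has mean $I$ and is $\preceq P_*^{-1/2}P_1P_*^{-1/2}$. Hence $P_1\succeq P_*/2$ with probability tending to one.

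**Step 2: the determinants.** By Markov's inequality, $W^{-1}\sum_j|w_{0j}|^2\le C$ with probability at least $0.9$. On this event $u_1$ is bounded and Lipschitz, with bounded constants. Apply Lemma 2 with $k=1$, and with $(\log n)^2$ in place of $K$, to all pairs of design points. Its conclusions hold simultaneously with probability tending to one.

Partition the cube into $O(D)$ cells of side at most $\delta$. Choose a design point in each nonempty cell, and let $T_\ell(X_i)$ be the remainder at $X_i$ about the chosen point of its cell. A first-layer unit contributes at most $C\delta^2|w_{0j}|^2/W$ to $|T_1(X_i)|^2$. It contributes only if $X_i$ lies within $2\sqrt d\,\delta$ of its kink hyperplane. On $\mathcal E$, therefore, $n^{-1}\sum_i|T_1(X_i)|^2\lesssim\delta^3$.

Since $(\log n)^2/W\le\delta$, Lemma 2 gives $n^{-1}\sum_i|T_\ell(X_i)|^2\lesssim L^2\delta^3$ for all $\ell$. Cellwise affine functions form a space of dimension $O(D)$. So the eigenvalues of $\Sigma_\ell$, apart from the $O(D)$ largest, sum to $O(L^2\delta^3)$. As $\operatorname{tr}\Sigma_\ell\lesssim L$,
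$$\operatorname{tr}(I-P_\ell^{-1})\le\log\det P_\ell\lesssim D\log n+mL^2\delta^3\lesssim D(\log n)^2.\tag{11}$$

**Step 3: transmission through the layers.** Condition on the first $\ell\ge1$ layers, and suppose the conclusions of Step 2 hold up to layer $\ell$. Let $z(x)=w\cdot u_\ell(x)$ and $S=\max_i|z(X_i)-z(X_1)|$. Since $u_\ell$ is $C$-Lipschitz on the design, the Sudakov–Fernique inequality gives $\mathbb ES\le C_1$.

The function $z$ has constant sign on the design if $|z(X_1)|>S$. Since $S$ does not involve the bias, this has probability at least $\frac12\mathbb P(|Z|>2C_1)$, where $Z\sim\mathcal N(0,1)$. Since $\operatorname{Var}z(X_1)\ge\ell/2$, the probability is also at least
$$1-\mathbb P(S>\ell^{1/4})-\mathbb P(|z(X_1)|\le\ell^{1/4})\ge1-C\ell^{-1/4}.$$

Put $Y=\sqrt m\,P_\ell^{-1/2}[z]\sim\mathcal N(0,I-P_\ell^{-1})$. Let $E$ be the event that $z$ has constant sign on the design and $|Y|^2\le D(\log n)^3$. By (11) and Markov's inequality,
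$$\mathbb P(E)\ge\pi_\ell:=c\vee(1-C\ell^{-1/4}-C/\log n).$$
Let $\gamma_\ell=\inf\{\mathbb E[Z^21_A]:\mathbb P(A)\ge\pi_\ell\}$. These numbers are bounded away from zero and tend to one as $\ell,n\to\infty$. Hence $\prod_{\ell<L}\gamma_\ell=e^{-o(\log n)}$.

Let $E^+$ be the part of $E$ on which $z$ is positive. There $\zeta(z)=z$ on the design. By symmetry, and because each projection of $Y$ is Gaussian,
$$2\mathbb E[YY^\top1_{E^+}]=\mathbb E[YY^\top1_E]\succeq\gamma_\ell(I-P_\ell^{-1}).$$
Keeping only the units for which $E^+$ occurs, we get
$$P_\ell^{-1/2}P_{\ell+1}P_\ell^{-1/2}\succeq\frac1W\sum_{j\le W}\big(P_\ell^{-1}+2Y_jY_j^\top1_{E_j^+}\big).$$
The right side has mean $\succeq\gamma_\ell I$, and each term has norm at most $3D(\log n)^3/W\le3(\log n)^{-4}$. The Chernoff inequality gives $P_{\ell+1}\succeq(1-1/\log n)\gamma_\ell P_\ell$, except with probability $ne^{-c(\log n)^2}$. Multiplying over the layers and using Step 1,
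$$P_L\succeq n^{-o(1)}P_*.\tag{12}$$

**Step 4: conclusion.** The event $A$ on which (11) and (12) hold has $Q(A)\ge1/2$ for large $n$. Data processing gives $Q(A)\log(1/\Pi(A))\le\mathrm{KL}(Q\|\Pi)+\log2$, so $\Pi(A)\ge e^{-CK\log n}$ by (9). Restrict (8) to $A$, and apply (10) with $G=f_0$ and $\tilde F=F$. The integral in (10) is at most $2\min\{\|a_F\|_2^2,W\Lambda^2/K\}$. Since $n/m=\tau^{-2}$, the lemma follows. ∎

### C.5 Proof of Lemma 5

In (1), keep the levels $j\le J=\lceil(\log_2n)/s'\rceil$, and keep the $M$ largest coefficients at each of them. Call the result $F$. A level $j\le J$ loses coefficients only if $2^{jd}\gtrsim M$. By (2) and Stechkin's inequality,
$$\|f_0-F\|_{L^2}\lesssim n^{-1}+M^{-\omega/d}\sum_{2^{jd}\gtrsim M}2^{-js'}\lesssim M^{-s/d}.$$
With probability tending to one, every coordinate of every design point is at distance at least $n^{-2}2^{-J}$ from $2^{-J}\mathbb Z$. By Markov's inequality, it suffices to compute $F$ within $1/n$ at such points.

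The function $F$ is a sum of $O(\log n)$ terms $c(x)x^\nu$ of bounded degree. Each $c$ is bounded by $n^C$, is constant on the dyadic cubes of one level $j\le J$, and is nonzero on $O(M)$ of them. By splitting signs we may assume $c\ge0$. Let $b\asymp n^{\eta/2}$ be a power of two. We compute each term in three stages.

*Locating the cube.* Suppose $\lfloor2^ix_1\rfloor$ is known and $2^{i'-i}\le b$. Then $\lfloor2^{i'}x_1\rfloor-2^{i'-i}\lfloor2^ix_1\rfloor$ is a sum of at most $b$ threshold functions of $2^ix_1-\lfloor2^ix_1\rfloor$. At the points considered, each threshold is a difference of two ReLUs with polynomial slope. Thus bounded depth and width $O(b)$ suffice to compute the integer $t=\sum_{i\le d}2^{j(i-1)}\lfloor2^jx_i\rfloor$, which labels the cube.

*Reading the coefficient.* List the labels with nonzero coefficient in increasing order, row by row, in a square array $(t_{il})$ of side $O(\sqrt M)$. Pad it with larger unused integers. Let $c_{il}$ be the coefficients, zero on the padding, and let $R=\max c_{il}$. Let $e_i(t)$ indicate that $t$ lies between the first and last entries of row $i$, inclusive. On the integers, $e_i$ is a combination of four ReLUs. Then
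$$c(x)=\sum_l\zeta\Big(\sum_ie_i(t)c_{il}-R\,\Big|t-\sum_ie_i(t)t_{il}\Big|\Big),$$
which takes three layers of width $O(\sqrt M)$.

*Multiplying.* On $[0,1]$, the function $\phi(u)=u(1-u)$ satisfies $\phi=I_b+b^{-2}\phi\circ Z_b$. Here $I_b$ is its linear interpolant at the multiples of $1/b$, and $Z_b$ is the zigzag with $b$ linear pieces onto $[0,1]$. A bounded number of iterations reaches any prescribed polynomial accuracy, with width $O(b)$. Rescaling and polarization give the required products.

Running the terms in parallel takes width $O((b+\sqrt M)\log n)\le n^\eta\sqrt M$. The depth is bounded and all parameters are polynomially bounded. ∎

### C.6 Proof of Theorem 1

Fix a small $\eta>0$ and take $\hat f$ from Lemma 5 with $M=\lceil n^{-3\eta}N\rceil$. Its width $k$ is at most $\sqrt N\le W$.

Multiply all weights of $\hat f$ by $\lambda=n^{-C_1}$, and the biases in layer $\ell$ by $\lambda^\ell$. The output becomes $\lambda^{L_0+1}\hat f$. Choose $C_1$ so that all parameters have modulus at most $1/(2(d+1)W)$ and $\kappa\lambda^{L_0+1}\le1$.

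Place this network in the first $L_0$ layers, and the two units $\zeta(\pm\lambda^{L_0+1}\hat f)$ in layer $L_0+1$. Each of the remaining $L-L_0$ affine maps multiplies these two units by
$$\gamma=(\kappa\lambda^{L_0+1})^{-1/(L-L_0)}=n^{O(1/L)},$$
and the last map also takes their difference. This subnetwork computes $\hat f/\kappa$. We have $\gamma=n^{o(1)}$ and $2\gamma\le B$ for large $n$.

The output of the subnetwork is $n^{CL}$-Lipschitz in its parameters near these values. Require each parameter to lie within $n^{-C_2L}$ of its target, with $C_2$ large. After multiplication by $\kappa$, the output is then within $1/n$ of $\hat f$. There are $O(k^2+L)$ such parameters. Of these, $O(L)$ have modulus at most $2\gamma$ and the rest have modulus at most $1/((d+1)W)$. By (4), the requirement has probability at least $\exp(-n^{o(1)}(k^2+W))$. Under it, the subnetwork's activations sum to at most one in each of the first $L_0$ layers.

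We now force every other unit to vanish on the cube.

- In layer 1, require its weights and bias to be negative. This has probability $2^{-d-1}$.
- In layers $2,\dots,L_0+1$, require its bias to be negative and larger in modulus than all its weights from the subnetwork. By symmetry and exchangeability, this has probability at least $1/(2k+2)$.
- In later layers, require its bias and its two weights from the subnetwork to be negative. This has probability $1/8$.

By induction these units all vanish, so their outgoing weights do not matter. The requirements involve disjoint sets of parameters, and those in the list have joint probability at least $e^{-CWL\log n}$. Hence, with probability tending to one,
$$\varphi(f_0)\le n^{o(1)}(k^2+W)+n\|\hat f-f_0\|_n^2+1\le n^{6\eta s/d+o(1)}(N+W).$$
Since $\eta$ is arbitrary, (6) holds. ∎

### C.7 Proof of Theorem 2

Fix a small $\eta>0$ and a nonzero smooth function $\phi$ supported in the unit ball.

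The first claim is the usual minimax bound, applied to a posterior draw as a randomized estimator. Take signed sums of disjoint bumps $ch^s\phi((x-x_j)/h)$, of order $h^{-d}=n^\eta N$ in number. With probability tending to one, every bump has empirical norm comparable to its $L^2$ norm. A Varshamov–Gilbert subfamily then has $e^{ch^{-d}}$ members in $\mathcal B$, with mutual distances $\gtrsim h^s$ and divergences $\lesssim nh^{2s}=o(h^{-d})$. Fano's inequality gives the claim.

For the second claim, let $x_0$ be the center of the cube and put
$$h_0=\rho^{1/s'}\vee m^{-1/(d+2)},\qquad h=n^{-\eta}h_0,\qquad \varepsilon=n^{-s'\eta}\rho,\qquad f_0(x)=c_0\,\varepsilon h^{-d/2}\phi\Big(\frac{x-x_0}h\Big).$$
The Besov norm of $f_0$ is $O(c_0\varepsilon h^{-s'})=O(c_0)$, so $f_0\in\mathcal B$ for small $c_0$. We also have
$$mh_0^{d+3}\le1,\qquad mh_0^{d+2}\,n\rho^2\le W.\tag{13}$$
The first inequality follows from $\rho\le\rho_3$ and $m\ge1$. The second is $\rho\le\rho_2$ or $\rho\le\rho_1$, according to which term defines $h_0$.

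The upper bound on $m$ gives $nh^d\to\infty$ for small $\eta$. Consider the Gram matrix of the functions $\phi(t),1,t_1,\dots,t_d$ at the points $(X_i-x_0)/h$ in the unit ball, divided by $nh^d$. Its mean lies between $cI$ and $CI$, and its entries have variance $O(1/(nh^d))$. So, with probability tending to one, $\|f_0\|_n\lesssim\varepsilon$ and
$$\inf_{l\ \text{affine}}\ \frac1n\sum_{|X_i-x_0|\le h}(f_0(X_i)-l(X_i))^2\gtrsim\varepsilon^2,\tag{14}$$
where the sum has $O(nh^d)$ terms. Condition on such a design in $\mathcal E$.

Let $\eta'=\eta\min\{s',1\}$ and $K=n^{1+\eta'}\varepsilon^2$. The hypothesis gives $W\ge n^cD$, and $D\le n\varepsilon^2$ for small $\eta$. Lemma 4 with $F=0$ and $D$ in place of $K$ gives
$$\varphi(f_0)\le n^{o(1)}(D+n\varepsilon^2)\le K.$$

Since $K\le n^{-s'\eta}W$, we may apply (7) with $3K$ at every design point in the ball. Outside a set of prior mass $CLne^{-3K}$, the function $f$ differs from one affine function at all these points by at most
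$$C\tau Lh\Big(\sqrt{hK}+\frac K{\sqrt W}\Big)=CL\,\varepsilon h^{-d/2}\Big(n^{\eta'/2}\sqrt{mh^{d+3}}+n^{\eta'}\sqrt{mh^{d+2}n\varepsilon^2/W}\Big).$$
By (13), this is $O(Ln^{-\eta/2}\varepsilon h^{-d/2})=o(\varepsilon h^{-d/2})$. By (14), every such $f$ has $\|f-f_0\|_n>c\varepsilon$. Lemma 1(a) now gives
$$\mathbb E\,\Pi_\alpha(\|f-f_0\|_n\le c\varepsilon\mid\mathbb D_n)\le2/K+CLne^{-K}\to0 .$$
Since $\eta$ is arbitrarily small, $\rho$ is a lower rate. ∎

### C.8 Proof of Theorem 3

**Lower rate.** Fix $\eta>0$. Use the second claim of Theorem 2 along those $n$ with $\rho\ge n^{\eta/2}\epsilon_n$, and the first claim along the others.

**Upper rate for $\alpha<1$.** We verify (6). If $\rho=\rho_1$ or $W<D(\log n)^7$, it follows from Appendix C.6. Otherwise put $h=\rho^{1/s'}\le\delta$ and choose $J$ with $2^{-J}\asymp h$. In each case below, Markov's inequality transfers the $L^2$ error to $\|\cdot\|_n$ at the cost of a factor $\log n$.

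Suppose $\rho=\rho_3$, so that $h=\delta$. Let $F$ consist of the levels $j\le J$ in (1). Condition (5) gives $s'<(d+3)/2$, so by (2),
$$\|f_0-F\|_{L^2}\lesssim\rho,\qquad \|F\|_{\mathcal H}^2\lesssim\delta^{2s'-d-3}=m\rho^2 .$$
Lemmas 3 and 4 with $K=D$ give $\varphi(f_0)\le n^{o(1)}(D+n\rho^2)$.

Suppose $\rho=\rho_2$. Put $\sigma=\min\{1/p-1/2,1/2\}$. The coefficient bound in (1) also holds with $p\vee1$ in place of $p$. Form $F$ by keeping the $k_j=\lceil2^{(J-j)s'/\sigma}\rceil$ largest coefficients at each level $j\le J$.

The discarded coefficients at level $j$ have Euclidean norm $\lesssim k_j^{-\sigma}2^{-js'}\lesssim\rho$, so $\|f_0-F\|_{L^2}\lesssim\rho\log n$. By Hölder's inequality and (5), the retained ones have $\ell_1$ norm
$$\lesssim k_j^{1/2-\sigma}2^{-js'}\lesssim\rho\,k_j^{1/2}\lesssim\rho\,2^{(J-j)(1+d/2)}.$$
By Lemma 3 we may take $\Lambda=Ch^{s'-1-d/2}\log n\ge1$, and (2) gives $\|a_F\|_2\le n^C$. Take $K=D\vee n\rho^2\le W$. Since $W=nm\,h^{2s'+d+2}$,
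$$\frac{W\Lambda^2}{\tau^2K}\lesssim\frac{W(\log n)^2}{m\,h^{d+2}}=n\rho^2(\log n)^2 .$$
Lemma 4 again gives $\varphi(f_0)\le n^{o(1)}(D+n\rho^2)$. As $D\le N$, this proves (6).

**Upper rate for $\alpha=1$.** Let $K=n^{1+\eta}r_n^2$ with $0<\eta<c$. Let $\mathcal F$ consist of the functions that, on the design, are bounded by $C\tau\sqrt{LK}$ and Lipschitz with that constant. Lemma 2 with $3K$ gives $\Pi(\mathcal F^c)\le CLn^2e^{-3K}$.

The restrictions of these functions to the design extend to the cube with the same bounds. By the classical entropy bound for Lipschitz functions, the log covering number of $\mathcal F$ at radius $\sqrt{K/n}$ is $O((Lm)^{d/2})=o(K)$. Lemma 1(b) and (6) finish the proof. ∎

### C.9 Proof of Example 2

Both functions have bounded variation, so the upper rate follows from Theorem 3.

For the lower rate, let $x_0$ be a jump point. Here $\rho^4=\min\{\sqrt W/n,\,n^{-1/2}\}$. For small $\eta>0$, put $h=n^{-\eta}\rho^2$ and $K=n^{1+\eta/2}\rho^2$. Then $K=o(W/L^2)$, and $\varphi(f_0)\le K$ with probability tending to one by (6).

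With $3K$ in place of $K$, the right side of (7) is $O(Ln^{-\eta/2})=o(1)$. On $[x_0-h,x_0+h]$, the function $f_0$ is within $o(1)$ of a constant plus a fixed nonzero multiple of $\operatorname{sgn}(x-x_0)$. The Gram matrix argument of Appendix C.7, with $\phi=\operatorname{sgn}$, gives $\|f-f_0\|_n^2\gtrsim h$ outside a set of prior mass $CLne^{-3K}$. Lemma 1(a) completes the proof. ∎
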